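# A Short Proof of the Training Error Bound for Huang's Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Zhu, and Siew gave closed-form quantizer factors $T$ and $U$ with which a two-hidden-layer sigmoid network reproduces every training sample within a prescribed error $\epsilon$. Their proof passes through two lemmas and two intermediate theorems. This paper proves the result directly, for the same network, the same factors, and any number of outputs. A single comparison of the sigmoid with the unit step controls all quantizers, and monotonicity does the rest. The argument gives the stronger bound $\epsilon/2$, in which the constant $1/2$ is best possible. It also gives an explicit tolerance for weights computed by least squares.**

***Index Terms*—Constructive learning, feedforward networks, interpolation, neural quantizers, training error.**

## I. Introduction

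Feedforward networks can fit a finite training set without iterative tuning, and a second hidden layer greatly reduces the number of neurons that the known constructions need. Tamura and Tateishi [1] fitted $N$ samples, with negligibly small error, using $N/2+3$ neurons in two hidden layers. Huang [2] lowered the count to $2\sqrt{(m+2)N}$ for $m$ outputs. His network splits the samples into groups, fits each group by solving a linear system, and uses pairs of neurons called quantizers to suppress every fit except the relevant one. Later, Yun *et al.* [3] obtained exact interpolation with $O(\sqrt{mN})$ piecewise linear neurons, and Madden [4] did so for generic data and nonpolynomial analytic activations.

Huang's quantizers depend on a steepness $T$ and an inhibition strength $U$. The main theorem of Huang, Zhu, and Siew [5, Theorem III.3] gives formulas for both and guarantees a training error of at most $\epsilon$. It is the basis of their real-time learning algorithm. Since it concerns one specified set of weights, it does not follow from the existence results above, and the proof in [5] appears to be the only one available. That proof analyzes each of the two types of quantizer neuron in three cases and combines the results. It then derives an upper and a lower constraint on $U$, reconciles them by solving for an auxiliary tolerance, and finally passes from one output to several.

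The proof given here has the following features.

1) It uses no lemma. The identity $|g(u)-\theta(u)|=g(-|u|)$, where $g$ is the sigmoid and $\theta$ the unit step, replaces the whole case analysis of the quantizers.
2) It has no auxiliary tolerance and no inequalities to solve. One number $D$ bounds the error made by every quantizer, whether open or closed.
3) It treats all outputs at once and halves the error bound, because the two sources of error have opposite signs.

The network and the formulas are due to [2] and [5]. So is the idea of estimating the selected neuron separately from the suppressed ones, with the tolerances used below. Comparing a steep sigmoid with a step is a standard device. The contribution of this paper is the short argument and the sharper conclusions.

Section II recalls the network. Section III proves the theorem and then treats least-squares weights. Section IV shows that the bound is tight, and Section V concludes.

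## II. Review of Huang's Network

### A. Samples and Groups

All hidden neurons use the strictly increasing function $g(u)=1/(1+e^{-u})$, whose inverse on $(0,1)$ is $g^{-1}(y)=\ln(y/(1-y))$.

Let $(\mathbf{x}_i,\mathbf{t}_i)\in\mathbf{R}^n\times\mathbf{R}^m$, $i=1,\ldots,N$, be samples with distinct inputs, where $N\ge2$. For any $\mathbf{w}$ outside finitely many hyperplanes, the projections $s_i=\mathbf{w}\cdot\mathbf{x}_i$ are distinct. Fix such a $\mathbf{w}$ and number the samples so that $s_1<\cdots<s_N$. Let $\Delta$ and $\Delta'$ be the smallest and the largest of the gaps $s_{i+1}-s_i$.

As in [5], let $L$ divide $N$, and split the inputs into $L$ consecutive groups $V^{(1)},\ldots,V^{(L)}$ of equal size. The group boundaries are

$$c_0=s_1-\Delta',\qquad c_p=\frac{s_{pN/L}+s_{pN/L+1}}{2}\quad(0<p<L),\qquad c_L=s_N+\Delta'.$$

Thus $\mathbf{x}_i\in V^{(k)}$ exactly when $c_{k-1}<s_i<c_k$, and

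$$|s_i-c_p|\ge\Delta/2\qquad\text{for all } i,p. \tag{1}$$

### B. Quantizers and Output

The first hidden layer contains $K$ neurons with weights $\mathbf{w}_l$ and biases $b_l$, together with $L$ quantizers of two neurons each. With the biases of [5, (10) and (11)], the $p$th quantizer outputs

$$Q_p(\mathbf{x}_i)=g\big(T(s_i-c_p)\big)+g\big(T(c_{p-1}-s_i)\big). \tag{2}$$

The second hidden layer has one neuron for each group $p$ and each coordinate $j=1,\ldots,m$. Its output is

$$o_{ij}^{(p)}=g\big(h_{ij}^{(p)}-UQ_p(\mathbf{x}_i)\big),\qquad h_{ij}^{(p)}=\sum_{l=1}^K g(\mathbf{w}_l\cdot\mathbf{x}_i+b_l)\,\beta_{lj}^{(p)}. \tag{3}$$

Fix $C>2\max_{i,j}|t_{ij}|$. The network output is $O_j(\mathbf{x}_i)=C\sum_p o_{ij}^{(p)}-C/2$. In terms of the normalized targets $y_{ij}=1/2+t_{ij}/C\in(0,1)$,

$$O_j(\mathbf{x}_i)-t_{ij}=C\Big(\sum_{p=1}^L o_{ij}^{(p)}-y_{ij}\Big). \tag{4}$$

### C. Weights Between the Hidden Layers

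Let $\mathbf{H}^{(p)}=[g(\mathbf{w}_l\cdot\mathbf{x}_i+b_l)]_{i,l}$ and $\mathbf{T}^{(p)}=[g^{-1}(y_{ij})]_{i,j}$, with rows indexed by the inputs in $V^{(p)}$. Huang's network takes $K=N/L$ and $\boldsymbol{\beta}^{(p)}=(\mathbf{H}^{(p)})^{-1}\mathbf{T}^{(p)}$. Hence, by construction,

$$h_{ij}^{(k)}=g^{-1}(y_{ij})\qquad\text{whenever }\mathbf{x}_i\in V^{(k)}. \tag{5}$$

For completeness, Section III-B proves that these inverses exist almost surely. Section III-C dispenses with (5).

## III. Proposed Proof

### A. Training Error Bound

*Theorem III.1:* Suppose that (5) holds and that $0<\epsilon<\sqrt m\,(C+2t_{ij})$ for all $i,j$. Let $M$ be any upper bound on all the numbers $h_{ij}^{(p)}$, and set

$$D=\min_{i,j}\ln\frac{(C+\epsilon/\sqrt m-2t_{ij})(C+2t_{ij})}{(C-\epsilon/\sqrt m+2t_{ij})(C-2t_{ij})}, \tag{6}$$

$$U=\ln\Big(\frac{2\sqrt m\,CL}{\epsilon}-1\Big)+M+D,\qquad T=\frac{2\ln(2U/D-1)}{\Delta}. \tag{7}$$

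Then $T$ and $U$ are well defined and positive, and in the Euclidean norm

$$\|\mathbf{O}(\mathbf{x}_i)-\mathbf{t}_i\|\le\epsilon/2,\qquad i=1,\ldots,N.$$

*Proof:* Put $\delta=\epsilon/(2\sqrt m\,C)$, so that $0<\delta<y_{ij}<1$. The logarithm in (6) equals $g^{-1}(y_{ij})-g^{-1}(y_{ij}-\delta)$, so $D>0$. Fix $\mathbf{x}_i\in V^{(k)}$ and a coordinate $j$, and omit the subscripts $ij$. By (6), (7), and the identity $g(-\ln(a-1))=1/a$,

$$g\big(g^{-1}(y)-D\big)\ge y-\delta,\qquad g(M+D-U)=\delta/L. \tag{8}$$

Since $\delta/L<y=g(h^{(k)})\le g(M)$, we have $U>D$. Hence $T>0$, and the same identity gives $g(-T\Delta/2)=D/(2U)$.

If $g$ were replaced in (2) by the unit step $\theta$, the $p$th quantizer would output $\chi_p$, where $\chi_k=0$ and $\chi_p=1$ for $p\ne k$. Since $|g(u)-\theta(u)|=g(-|u|)$ for $u\neq0$, (1) gives

$$|UQ_p(\mathbf{x}_i)-U\chi_p|\le 2U\,g(-T\Delta/2)=D\qquad\text{for every }p. \tag{9}$$

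The inhibition $UQ_p(\mathbf{x}_i)$ therefore lies in $[0,D]$ for $p=k$ and is at least $U-D$ otherwise. Substituting into (3) and using (5) and (8),

$$y-\delta\le o^{(k)}\le y,\qquad 0\le o^{(p)}\le\delta/L\quad(p\ne k). \tag{10}$$

Adding these gives $y-\delta\le\sum_p o^{(p)}\le y+\delta$. By (4), each of the $m$ coordinates of the error has absolute value at most $C\delta=\epsilon/(2\sqrt m)$. ■

*Remark 1:* With $M=\max_{i,j,p}|h_{ij}^{(p)}|$, the factors (7) are those of [5, (42) and (43)], so Theorem III.1 contains [5, Theorem III.3]. With $m=1$ and $M=\max_{i,p}h_{i1}^{(p)}$, it contains [5, Theorem III.2].

*Remark 2:* The upper limit on $\epsilon$ is not an added restriction. It holds exactly when the logarithms in (6) are defined, which [5] assumes tacitly. Also, the minimum printed in [5] leaves the index $j$ free. It is read here as a minimum over both $i$ and $j$, as the coordinatewise proof in [5] requires.

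*Remark 3:* Inequality (9) explains the formulas. The number $D$ is the largest inhibition that every selected neuron can absorb while its output drops by at most $\delta$. The factor $T$ keeps each inhibition within $D$ of its ideal value. The factor $U$ is the inhibition that ideal quantizers would need, plus this allowance $D$.

### B. Invertibility of the Hidden Output Matrices

The following known fact underlies the construction in [2]. It plays no part in the estimate above, and is proved here only so that nothing is taken from [2] or [5] on trust. The argument is the classical one for Cauchy matrices, which have been applied to sigmoid networks before (see, e.g., [6]).

*Lemma III.1:* Let $K=N/L$, and draw $(\mathbf{w}_l,b_l)_{l=1}^K$ from any distribution with a joint density. Then, with probability one, every $\mathbf{H}^{(p)}$ is invertible.

*Proof:* The zero set of a real analytic function on $\mathbf{R}^d$ that is not identically zero has Lebesgue measure zero [7]. As $\det\mathbf{H}^{(p)}$ is real analytic in the parameters, one invertible instance suffices.

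Take all $\mathbf{w}_l=\mathbf{w}$ and distinct $b_l$. The entries of $\mathbf{H}^{(p)}$ become $u_i/(u_i+v_l)$, with distinct $u_i=e^{s_i}$ and distinct $v_l=e^{-b_l}$. If $\mathbf{H}^{(p)}\boldsymbol{\alpha}=0$, the polynomial $\sum_l\alpha_l\prod_{l'\ne l}(u+v_{l'})$ has $K$ distinct roots $u_i$ and degree below $K$, so it vanishes identically. Evaluating it at $u=-v_l$ gives $\alpha_l=0$. ■

### C. Least-Squares Weights

The algorithm of [5] also permits $K<N/L$, with the Moore–Penrose inverse in place of the inverse. It is remarked there that the bound $\epsilon$ persists when the linear systems are solved accurately enough. The same proof shows what accuracy suffices. For $\mathbf{x}_i\in V^{(k)}$, define the residual $\mathbf{r}_i\in\mathbf{R}^m$ by

$$r_{ij}=h_{ij}^{(k)}-g^{-1}(y_{ij}).$$

*Theorem III.2:* Let $K$ and the weights $\boldsymbol{\beta}^{(p)}$ be arbitrary. Take $\epsilon$, $M$, $D$, $U$, and $T$ as in Theorem III.1, and suppose that $T$ is defined, that is, $2U>D$. Then

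$$\|\mathbf{O}(\mathbf{x}_i)-\mathbf{t}_i\|\le\frac{\epsilon}{2}+\frac C4\|\mathbf{r}_i\|,\qquad i=1,\ldots,N.$$

In particular, the error at $\mathbf{x}_i$ is at most $\epsilon$ whenever $\|\mathbf{r}_i\|\le2\epsilon/C$.

*Proof:* Keep the notation of the proof of Theorem III.1. The relations (8) do not depend on (5), and $0<g'\le1/4$.

If $U>D$, then (9) holds as before. The input of the selected neuron is shifted by $r$, so its bounds in (10) widen by at most $|r|/4$. The bounds for $p\ne k$ are unchanged.

If $D/2<U\le D$, then $g(M)\le\delta/L$ by (8). Hence $0\le\sum_p o^{(p)}\le\delta$ and $0\le y\le g(h^{(k)})+|r|/4\le\delta+|r|/4$.

In both cases $|\sum_p o^{(p)}-y|\le\delta+|r|/4$. The claim follows from (4) and the triangle inequality in $\mathbf{R}^m$. ■

## IV. Tightness of the Bound

*Theorem IV.1:* For the factors of [5, Theorem III.3], the constant $1/2$ in Theorem III.1 cannot be replaced by a smaller one.

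*Proof:* Fix $0<\epsilon<1$ and $z<0$. Put $y=g(z)$ and choose $C>\epsilon/(2y)$, so that $\delta=\epsilon/(2C)<y$. Take $n=m=K=1$, $N=L=3$, $w=1$, $w_1=b_1=0$, and the samples $x_i=i$, $t_i=C(y-1/2)$. Then $\mathbf{H}^{(p)}=1/2$ and $\boldsymbol{\beta}^{(p)}=2z$. Thus every $h^{(p)}$ equals $z$, $M=-z$, and $D=z-g^{-1}(y-\delta)$.

The sample $x_2$ lies at distance exactly $\Delta/2$ from both $c_1$ and $c_2$. Hence $UQ_2(x_2)=D$ and $o^{(2)}=y-\delta$. By (7), (9), and $g(u)\le e^u$, each of the other two neurons outputs at most

$$e^{z+D-U}=\frac{e^{2z}\delta}{3-\delta}\le\frac{e^{2z}\delta}{2}.$$

By (4), $t_2-O(x_2)\ge(1-e^{2z})\,\epsilon/2$. This tends to $\epsilon/2$ as $z\to-\infty$. ■

## V. Conclusion

The training error guarantee for Huang's network follows from one estimate: every quantizer delivers its ideal inhibition up to an error $D$. This has three consequences. 1) The main theorem of [5] holds with its original factors and needs none of its four preparatory results. 2) The error is at most $\epsilon/2$, and this constant is optimal. 3) The remaining half of the tolerance absorbs least-squares residuals of norm up to $2\epsilon/C$.

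## References

[1] S. Tamura and M. Tateishi, "Capabilities of a four-layered feedforward neural network: Four layers versus three," *IEEE Trans. Neural Netw.*, vol. 8, no. 2, pp. 251–255, 1997.

[2] G.-B. Huang, "Learning capability and storage capacity of two-hidden-layer feedforward networks," *IEEE Trans. Neural Netw.*, vol. 14, no. 2, pp. 274–281, 2003.

[3] C. Yun, S. Sra, and A. Jadbabaie, "Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity," in *Adv. Neural Inf. Process. Syst.*, 2019, arXiv:1810.07770.

[4] L. Madden, "Interpolation with deep neural networks with non-polynomial activations: Necessary and sufficient numbers of neurons," arXiv:2405.13738, 2024.

[5] G.-B. Huang, Q.-Y. Zhu, and C.-K. Siew, "Real-time learning capability of neural networks," *IEEE Trans. Neural Netw.*, vol. 17, no. 4, 2006, doi: 10.1109/TNN.2006.875974.

[6] F. Albertini, E. D. Sontag, and V. Maillot, "Uniqueness of weights for neural networks," in *Artificial Neural Networks for Speech and Vision*, R. Mammone, Ed. London, U.K.: Chapman & Hall, 1993.

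[7] B. S. Mityagin, "The zero set of a real analytic function," arXiv:1512.07276, 2015.
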